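# Sequential Kolmogorov–Smirnov tests for a change in distribution: window-free false-alarm rates and minimax delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the windowed Kolmogorov–Smirnov (KS) test of Madrid Padilla, Athey, Reinhart and Scott for a change from a known distribution, when a Poisson($\mu$) number of independent observations arrives in each period. At threshold $c$, we bound the probability of a false alarm in $T$ periods by $2500\,\mu Te^{-2c^2}$, for every window length. For a continuous null, fixed $\mu$ and an unlimited window, the mean time to a false alarm is asymptotic to $e^{2c^2}/(18\mu)$.

We then find the minimax delay for changes at Kolmogorov distance at least $d$ from a continuous null, over all rules with mean time to a false alarm at least $\gamma$. Let $I(d)$ be the least Kullback–Leibler divergence at distance $d$, and let $\beta=\log(\gamma\mu d^2)$. The minimax delay is
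$$\frac{\beta+\frac12\log\beta+O(1)}{\mu I(d)},$$
uniformly over $d\le1/4$, $\mu d^2\le1$ and $\beta$ above an absolute constant. A KS test with a linear boundary attains it. We also give upper and lower bounds on the cost of not knowing $d$.

Key words: sequential testing, Kolmogorov–Smirnov test, scan statistic, average run length, minimax delay

## 1 Introduction

### 1.1 Calibrating a sequential KS test

A radioactive source near a gamma-ray detector alters the distribution of the recorded photon energies, usually in a way that no parametric model describes. To detect this, Madrid Padilla et al. (2016) compute a KS statistic on each of $L$ backward-looking windows and raise an alarm when one of them reaches a threshold $c$.

Their Theorem 1 and Corollary 2 give two guarantees. A false alarm within $T$ periods has probability at most $2TLe^{-2c^2}$. A change of size $d$ is likely to be detected once a window holds $4c^2/d^2$ post-change photons.

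Small changes need long windows, but the first guarantee deteriorates as $L$ grows. Neither guarantee says whether another rule could be faster. We address both points.

1. **The factor $L$ can be removed.** We prove a finite-sample false-alarm bound that holds even for $L=\infty$. With an unlimited window, the mean delay is at most $(c^2+2)/(\mu d^2)+1$ periods, where $\mu$ is the count rate.
2. **The false-alarm rate has an explicit limit.** For a continuous null, fixed $\mu$, and $L$ at least of order $c^4$, it is asymptotic to $18\mu\exp\{-2c^2-4c^4/(9\mu L)\}$ as $c\to\infty$.
3. **A different boundary makes the KS test minimax to second order.** For a continuous null, $d\le1/4$, $\mu d^2\le1$ and long run lengths, our upper and lower bounds on the delay differ by at most an absolute constant times $1/(\mu d^2)$.

### 1.2 Outline

Section 2 gives the model and reviews related work. Sections 3.1 and 3.2 treat the windowed test. Section 3.3 introduces the linear boundary, and Section 3.4 states its optimality. Section 4 discusses limitations. All proofs are in the appendix.

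## 2 Background on sequential change detection

### 2.1 The assumed model

In period $t=1,2,\dots$ we observe the energies $y_{t,1},\dots,y_{t,N_t}$ of $N_t$ photons. The counts $N_t$ are independent Poisson($\mu$) variables. Given the counts, the energies are independent, with known CDF $F_0$ if $t\le v$ and unknown CDF $F_c$ if $t>v$. We write $P_{v,F_c}$ for this law and $P_\infty$ for the law with no change. The size of the change is
$$d(F_c,F_0)=\sup_y|F_c(y)-F_0(y)|.$$
Binned data correspond to a discrete $F_0$, with the supremum taken over bin edges.

A rule is a stopping time $\tau\ge1$. Its average run length is $E_\infty\tau$. Its delay $\mathcal D(\tau,F_c)$ may be taken to be either
$$\sup_{v\ge0}E_{v,F_c}(\tau-v\mid\tau>v)
\qquad\text{or}\qquad
\sup_{v\ge0}\operatorname{ess\,sup}E_{v,F_c}\{(\tau-v)^+\mid\text{data up to }v\}.$$
These are the criteria of Pollak (1985) and Lorden (1971), and the first never exceeds the second. We prove lower bounds for the first and upper bounds for the second, so every result holds for both. Put
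$$\mathcal D(\tau,d)=\sup\{\mathcal D(\tau,F_c):d(F_c,F_0)\ge d\}.$$

### 2.2 Connections with previous work

**Bounds for the KS statistic.** The analysis of Madrid Padilla et al. (2016) uses Massart's (1990) inequality and a union bound over windows. We use Reeve's (2024) sharpening of that inequality. Howard and Ramdas (2022) and Manole and Ramdas (2023) give bounds that are uniform in the right endpoint of the sample. Here both endpoints move.

**Scan statistics.** Siegmund and Venkatraman (1995) found the false-alarm rate for standardized increments of a Gaussian random walk. Kabluchko and Wang (2014) treated non-Gaussian walks. They showed that a fourth-cumulant correction can make windows of length of order $\log^2n$ dominate a scan of $n$ observations. The same mechanism operates in our Theorem 2. Its proof follows their use of the double-sum method of Pickands (1969), and must also handle the supremum over energies.

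**Detection delay.** The closest guarantee we know in Kolmogorov distance is Corollary 22 of Shekhar and Ramdas (2023). For run length $\gamma$, it gives a delay of $O(\{\log\gamma+\log\log(1/d)\}/d^2)$ observations, without a sharp constant. Shin et al. (2024), Ram and Ramdas (2026) and Bhattacharyya and Ramdas (2026) study first-order optimality in other nonparametric problems, allowing composite nulls. Siegmund and Yakir (2008) prove higher-order optimality for exponential families.

Our alternatives form an infinite-dimensional, nonconvex class. Its hardest members have a jump in the density ratio at an unknown location, so the smooth parametric theory does not apply.

## 3 Stopping rules from sequential KS tests

### 3.1 The windowed test

Let $N_{s:t}=\sum_{k=s}^tN_k$, and let $\hat F_{s:t}$ be the empirical CDF of the energies from periods $s$ to $t$. Define
$$D_{s:t}=\sqrt{N_{s:t}}\,\sup_y|\hat F_{s:t}(y)-F_0(y)|,$$
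with $D_{s:t}=0$ if $N_{s:t}=0$. For $L\in\mathbb N\cup\{\infty\}$ and $c>0$, the windowed test stops at
$$\tau_L=\min\Big\{t:\max_{\max(t-L,0)<s\le t}D_{s:t}\ge c\Big\}.$$
The original definition also admits $s=t-L$, which amounts to replacing $L$ by $L+1$.

### 3.2 Properties of the windowed test

Our first result holds for every $F_0$, and so covers binned data.

**Theorem 1.** *Let $\mu,c>0$, $T\in\mathbb N$ and $L\in\mathbb N\cup\{\infty\}$.*

*(a) We have*
$$P_\infty(\tau_L\le T)\le2500\,\mu T\,e^{-2c^2}.\tag{1}$$
*If $\mu\ge1$, then also*
$$P_\infty(\tau_L\le T)\le(84c^2+50)\,T\,e^{-2c^2}.\tag{2}$$

*(b) Let $d=d(F_c,F_0)>0$. For $v<s\le t$ and $x>0$,*
$$P_{v,F_c}\big(D_{s:t}>d\sqrt{N_{s:t}}-x\big)\ge1-e^{-2x^2}.\tag{3}$$
*Moreover,*
$$\mathcal D(\tau_\infty,F_c)\le\frac{c^2+2}{\mu d^2}+1.\tag{4}$$

Part (b) is elementary. It shows that about $c^2/d^2$ photons suffice, a quarter of the earlier figure.

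Part (a) removes the window length. For example, if $\mu\ge1$, then $c=2.88$ keeps the probability of a false alarm in 1000 periods below $0.05$ for every $L$. Inequality (2) is smaller than $2TLe^{-2c^2}$ when $L>42c^2+25$.

The earlier bound also controls the expected number of periods spent above the threshold when the test is never restarted. Part (a) does not concern that count. If the test is restarted after each alarm and $p<1$ is either bound in (a), then the expected number of false alarms by time $T$ is at most $\sum_{k\ge1}p^k=p/(1-p)$.

The next theorem gives the exact rate.

**Theorem 2.** *Let $F_0$ be continuous and $\mu$ fixed. Let $c\to\infty$, with $L=L(c)$ such that $4c^4/(9\mu L)\to\alpha\in[0,\infty)$. Put*
$$\lambda=18\,\mu\,e^{-2c^2-\alpha}.$$
*Under $P_\infty$, $\lambda\tau_L$ converges in law to a standard exponential variable, and $\lambda E_\infty\tau_L\to1$.*

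Thus (1) has the correct form, and its best constant lies between 18 and 2500. Taking $L=\infty$ also gives an extreme-value law as $T\to\infty$:
$$P_\infty\Big(2\max_{1\le s\le t\le T}D_{s:t}^2-\log(18\mu T)<x\Big)\to\exp(-e^{-x}).$$

**Corollary 3.** *Let $F_0$ be continuous. Fix $\mu$ and $F_c$, with $d=d(F_c,F_0)>0$, and set $2c^2=\log(18\mu\gamma)$. As $\gamma\to\infty$,*
$$E_\infty\tau_\infty\sim\gamma,\qquad\mathcal D(\tau_\infty,F_c)\sim\frac{\log\gamma}{2\mu d^2}.$$

### 3.3 The proposed test

For a positive function $g$, define
$$\tau[g]=\min\big\{t:\sqrt{N_{s:t}}\,D_{s:t}\ge g(N_{s:t})\text{ for some }s\le t\text{ with }N_{s:t}\ge1\big\}.$$
The rule $\tau_\infty$ has $g(m)=c\sqrt m$. To choose a better boundary, let $\mathrm{kl}(p,q)$ be the Kullback–Leibler divergence between Bernoulli laws, and put
$$I(\delta)=\inf_{0<u\le1-\delta}\mathrm{kl}(u+\delta,u),\qquad\theta_\delta=I'(\delta),\qquad\psi_\delta=\delta\theta_\delta-I(\delta).$$
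The appendix shows that $I$ is smooth, with $I(\delta)=2\delta^2+\frac49\delta^4+O(\delta^6)$. We use the lines
$$g_{\delta,h}(m)=\frac{h+\psi_\delta m}{\theta_\delta}.$$

For binned data, $\tau[g_{\delta,h}]$ needs only two CUSUM recursions (Page, 1954) per bin, so its cost per period involves no window length. Combining Bernoulli detectors across thresholds of the CDF is an existing idea; see Romano et al. (2023). Our contribution is the calibration and the proof of optimality.

### 3.4 Properties of the proposed test

Write $\beta=\log(\gamma\mu d^2)$. Both theorems below concern the range
$$0<d\le\tfrac14,\qquad\mu d^2\le1,\qquad\beta\ge\beta_0.\tag{5}$$
The second condition says that one period carries a bounded amount of information about the hardest change. The constants $\beta_0$, $C_1$ and $C$ are absolute.

**Theorem 4.** *There are constants $\beta_0,C_1,C$ such that the following hold under (5).*

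*(a) For any $F_0$, the rule $\tau=\tau[g_{d,h}]$ with $h=\beta+\frac12\log\beta+C_1$ has $E_\infty\tau\ge\gamma$ and*
$$\mu I(d)\,\mathcal D(\tau,d)\le\beta+\tfrac12\log\beta+C.$$

*(b) If $F_0$ is continuous, every rule with $E_\infty\tau\ge\gamma$ has*
$$\mu I(d)\,\mathcal D(\tau,d)\ge\beta+\tfrac12\log\beta-C.$$

The term $\frac12\log\beta$ is the cost of not knowing where the two CDFs differ most. About $\sqrt\beta$ distinguishable locations are almost equally hard. The alternatives used in (b) are mixtures $wF_0+(1-w)F_A$, so the lower bound also applies to the background-plus-source model of Madrid Padilla et al. (2016).

Since $I(d)>2d^2$, the rule in Corollary 3 misses the first-order optimum by the factor $I(d)/(2d^2)$. It has the advantage of not using $d$. The next result recovers that advantage.

**Theorem 5.** *There are constants $\beta_0,C$ such that the following hold for all $\mu>0$ and $\gamma\ge1$.*

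*(a) There is a boundary $g$, depending only on $\mu$ and $\gamma$, such that for any $F_0$ we have $E_\infty\tau[g]\ge\gamma$ and, for every $d$ satisfying (5),*
$$\mu I(d)\,\mathcal D(\tau[g],d)\le\tilde\beta+\log\tilde\beta+C,\qquad\tilde\beta=\beta+2\log\log(1/d).$$

*(b) If $F_0$ is continuous, $E_\infty\tau\ge\gamma$ and $d$ satisfies (5), then some $\delta\in[d/2,d]$ has*
$$\mu I(\delta)\,\mathcal D(\tau,\delta)\ge\beta+\log\beta-C.$$

So for fixed $d$ and $\gamma\to\infty$, adapting to all sizes in $[d/2,d]$ raises the coefficient of $\log\log\gamma$ from $\frac12$ to exactly $1$.

## 4 Discussion

The false-alarm rate of the windowed KS test stays bounded as the window grows. In the range (5), a change of boundary makes the test minimax to second order.

Several limitations remain. The constants in Theorem 1 are conservative, and the earlier union bound is smaller for short windows. Theorem 2 holds $\mu$ fixed, and (2) shows that its formula cannot persist when $\mu$ is much larger than $c^2$. Theorems 4 and 5 concern the worst change of a given size, and a particular $F_c$ may be detected faster by a likelihood-based rule. Finally, we have not shown that the $\log\log(1/d)$ term in Theorem 5(a) is necessary.

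## Appendix: Proof of technical results

The positive constants $C$ and $\kappa$ may change from line to line. They are absolute unless stated otherwise.

### Preliminaries

**The function $I$.** Set $\mathrm{kl}(u+\delta,u)=\infty$ if $u+\delta>1$, and $I(\delta)=\infty$ if $\delta\ge1$. For $u\in[0,1]$ and $\delta\ge0$,
$$\mathrm{kl}(u+\delta,u)=\sup_{\theta\ge0}\{\theta(u+\delta)-\log(1-u+ue^\theta)\}.$$
The expression in braces is convex in $u$ and concave in $\theta$. By the minimax theorem we may minimize over $u$ first. The minimizer is $1/\theta-1/(e^\theta-1)$, and with $z=\theta/2$ we obtain
$$I(\delta)=\sup_{\theta\ge0}\{\theta\delta-\psi(\theta)\},\qquad\psi(\theta)=\log\frac{\sinh z}{z}+z\coth z-1.\tag{6}$$
Differentiation gives
$$4\psi''(\theta)=\Big(\frac1{z^2}-\frac1{\sinh^2z}\Big)+\frac{2(z\coth z-1)}{\sinh^2z}.$$
Both terms are positive. The expansion $\coth z-1/z=\sum_{k\ge1}2z/(z^2+k^2\pi^2)$ shows that they are at most $1/3$ and $2/3$. Hence $0<\psi''\le1/4$ and $\psi(\theta)\le\theta^2/8$.

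Also, $\psi'$ increases from 0 to 1, and $\psi(\theta)=\theta^2/8-\theta^4/576+O(\theta^6)$. So $I$ is smooth on $[0,1)$, with $I''\ge4$ and $I(\delta)=2\delta^2+\frac49\delta^4+O(\delta^6)$. We also use the known inequality (Fedotov et al., 2003, Theorem 7)
$$I(\delta)\ge2\delta^2+\tfrac49\delta^4.\tag{7}$$

For $0<\delta\le1/4$, it follows that $\theta_\delta\asymp\delta$, $I(\delta)\asymp\delta^2$, $0\le\psi_\delta\le C\delta^2$, and
$$2(x-\delta)^2\le I(x)-(\theta_\delta x-\psi_\delta)\le C(x-\delta)^2.\tag{8}$$
The left inequality holds for all $x\ge0$, and the right one for $0\le x\le1/4$.

Next, with $\varphi(x)=1/\{x(1-x)\}$,
$$\mathrm{kl}(u+\delta,u)=\int_0^\delta(\delta-s)\varphi(u+s)\,ds.\tag{9}$$
The function $\varphi$ is convex and symmetric about $1/2$, with $\varphi''(1/2)=32$. So for $\delta\le1/4$ the minimizer $u_\delta$ of (9) lies in $[\frac12-\delta,\frac12]$, and
$$\mathrm{kl}(u+\delta,u)-I(\delta)\le C\delta^2(u-u_\delta)^2\qquad\text{for }|u-u_\delta|\le\tfrac18.\tag{10}$$
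As $\delta\to0$ and $u-u_\delta\to0$, the left side of (10) equals $(8+o(1))\delta^2(u-u_\delta)^2$.

**Photon intervals.** Under $P_\infty$, list the photons in order and write their energies as $F_0^{-1}(U_k)$. Here $(U_k)_{k\in\mathbb Z}$ are independent uniforms, independent of the counts. For an integer interval $W=(i,j]$, put
$$S_W(u)=\sum_{k\in W}(\mathbf 1\{U_k\le u\}-u),\qquad V_W^\pm=\sup_u\{\pm S_W(u)\},\qquad V_W=\max(V_W^+,V_W^-).$$
Let $V_W^*$ be the maximum of $V_{W'}$ over subintervals $W'\subset W$. If $W$ indexes the photons of periods $s$ to $t$, then $\sqrt{N_{s:t}}D_{s:t}\le V_W$, with equality when $F_0$ is continuous.

Theorem 1 of Reeve (2024) gives, for $|W|=m$, $\delta>0$ and any interval $\mathcal I\subset[0,1]$,
$$P\Big(\sup_{u\in\mathcal I}S_W(u)>m\delta\Big)\le\exp\Big\{-m\inf_{u\in\mathcal I}\mathrm{kl}(u+\delta,u)\Big\}.\tag{11}$$
The reflection $u\mapsto1-u$ gives the corresponding bound for $-S_W$. In particular, for $x\ge0$,
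$$P(V_W^\pm\ge x)\le e^{-mI(x/m)}\le e^{-2x^2/m}.\tag{12}$$

**Lemma 6.** *Let $|W|=M$ and $\theta>0$. For all real $x$,*
$$P(V_W^*\ge x)\le2e^2e^{-\theta x+M\psi(\theta)}.$$
*Consequently $P(V_W^*\ge x)\le2e^2e^{-MI(x/M)}$ for $x\ge0$, and*
$$Ee^{\theta V_W^*}\le C(1+\theta\sqrt M)\,e^{\theta^2M/8}.$$

*Proof.* We use a hinge function in place of an exponential, a device familiar from Bentkus (2004). Suppose a submartingale $Z_0,\dots,Z_M$ satisfies $P(Z_M\ge x)\le Ae^{-\theta x}$ for all real $x$. Doob's inequality, applied to $\{1+\theta(Z_k-x)\}^+$, gives
$$P\big(\max_kZ_k\ge x\big)\le\theta\int_{x-1/\theta}^\infty Ae^{-\theta y}\,dy=eAe^{-\theta x}.$$

Take $W=(0,M]$. Apply this first to $Z_k=V_{(M-k,M]}$, with $A=2e^{M\psi(\theta)}$ from (6) and (12). Then apply it to $Z'_j=\max_{0\le i\le j}V_{(i,j]}$, whose last term is $\max_kZ_k$. Both sequences are submartingales by Jensen's inequality, with the data revealed backwards for $Z$ and forwards for $Z'$. Since $\max_jZ'_j=V_W^*$, the first claim follows.

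Optimizing over $\theta$ gives the second claim. Integrating the tail bound $2e^2e^{-2x^2/M}$ gives the third. ∎

### Proof of Theorem 1

Put $b=2c^2$, and say that $W$ *exceeds* if $V_W\ge c\sqrt{|W|}$.

**Lemma 7.** *Let $b\ge1$, $\rho=1+2/b$ and $0\le m_-\le m_+\le\infty$. The probability that some nonempty $W\subset(0,n]$ with $m_-\le|W|\le m_+$ exceeds is at most*
$$2e^4(b+1)^2\,n\,e^{-b}\int_{m_-}^{2m_+}x^{-2}\exp\Big(-\frac{b^2}{9\rho^3x}\Big)dx.$$

*Proof.* Set $m_0=\max(1,\lceil m_-\rceil)$, $a_k=\lceil m_k/b\rceil\le m_k$ and $m_{k+1}=m_k+a_k$. Only indices with $m_k\le\min(m_+,n)$ matter.

An interval $(i,j]$ with length in $[m_k,m_{k+1})$ lies in $(qa_k,qa_k+M_k]$, where $q=\lfloor i/a_k\rfloor$ and $M_k=m_k+2a_k-2\le\rho m_k$. The number of possible $q$ is at most $(n-m_k)/a_k+1\le n/a_k$. By (7),
$$M_kI(c\sqrt{m_k}/M_k)\ge\frac b\rho+\frac{b^2}{9\rho^3m_k}\ge b-2+\frac{b^2}{9\rho^3m_k}.$$
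Lemma 6 therefore bounds the contribution of these lengths by
$$2e^4ne^{-b}\,a_k^{-1}\exp\{-b^2/(9\rho^3m_k)\}.$$
For $x\in[m_k,m_{k+1}]$ we have $m_k\le x\le(b+1)a_k$. Hence
$$a_k^{-1}e^{-b^2/(9\rho^3m_k)}\le(b+1)^2\int_{m_k}^{m_{k+1}}x^{-2}e^{-b^2/(9\rho^3x)}\,dx.$$
Summing over $k$ completes the proof. ∎

**Proof of (1).** The integral in Lemma 7 over $(0,\infty)$ equals $9\rho^3/b^2$. So the probability that some subinterval of $(0,n]$ exceeds is at most
$$18e^4(1+1/b)^2(1+2/b)^3\,ne^{-b}.$$
For $b\ge7.8$ the prefactor is below 2500. For $b<7.8$ and $n\ge1$, we have $2500ne^{-b}>1$. Now condition on the counts, take $n=N_{1:T}$, and average.

**Proof of (2).** We may assume $b\ge1$, since otherwise the bound exceeds 1. Fix $\ell_0$ and consider windows of $\ell>\ell_0$ periods. Such a window holds fewer than $\mu\ell/2$ photons with probability at most $e^{-\mu\ell/8}$. Apply (12) to those windows, and Lemma 7 with $m_-=\mu\ell_0/2$ to the rest. For any $\mu>0$, the probability that a window longer than $\ell_0$ periods causes an alarm by time $T$ is then at most
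$$Te^{-b}\Big\{2\sum_{\ell>\ell_0}e^{-\mu\ell/8}+\frac{4e^4(b+1)^2}{\ell_0}\Big\}.\tag{13}$$
By (12), shorter windows contribute at most $2\ell_0Te^{-b}$. If $\mu\ge1$ and $\ell_0=\lceil11(b+1)\rceil$, the total coefficient of $Te^{-b}$ is at most
$$2+20(b+1)+(22b+24)\le84c^2+50.$$

**Proof of (b).** There is a half-line $A$, open or closed, whose probabilities satisfy $F_c(A)-F_0(A)=d$. Given the counts, Hoeffding's inequality for the fraction of energies in $A$ yields (3). Inequality (4) follows from the next lemma and the bound $c\sqrt m\le c^2/(2d)+dm/2$. ∎

**Lemma 8.** *Suppose $g(m)\le x_0+x_1m$ for all $m\ge1$, where $x_0\ge0$ and $0\le x_1<d$. Then*
$$\mathcal D(\tau[g],d)\le\frac{x_0}{\mu(d-x_1)}+\frac1{4\mu(d-x_1)^2}+\frac1\mu+1.$$

*Proof.* The right side decreases in $d$, so it suffices to treat $d(F_c,F_0)=d$. With $A$ as above and $t>v$, let
$$Y_t=\sum_{i\le N_t}\{\mathbf 1(y_{t,i}\in A)-F_0(A)-x_1\}.$$
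These variables are i.i.d., with $EY=\mu(d-x_1)$ and $EY^2\le\mu/4+\mu(d-x_1)^2+(EY)^2$.

Let $\sigma$ be the first $k$ with $Y_{v+1}+\dots+Y_{v+k}>x_0$. Then $\tau[g]\le v+\sigma$, and $\sigma$ is independent of the data up to $v$. By Lorden (1970), the mean overshoot of a random walk with positive drift over a nonnegative level is at most $EY^2/EY$. Wald's identity gives $E\sigma\le x_0/EY+EY^2/(EY)^2$, which proves the claim. ∎

### Proof of Theorem 2

Keep $b=2c^2$ and fix $0<\varepsilon<\Lambda<\infty$. In Steps 1–3, the lengths $m$ and $m'$ lie in $[\varepsilon b^2/2,\,2\Lambda b^2]$, and all estimates are uniform over that range. Constants may depend on $\varepsilon$, $\Lambda$ and $\mu$.

**Step 1: one interval.** Let $|W|=m$, $\theta=4c/\sqrt m$, $\eta=b^{-1/4}$ and $p_m=\exp\{-b-b^2/(9m)\}$. Define
$$X^\pm=\theta(V_W^\pm-c\sqrt m),\qquad X^{\rm out}=\theta\Big(\sup_{|u-1/2|>\eta}|S_W(u)|-c\sqrt m\Big).$$
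We claim that, uniformly for bounded $z$,
$$P(X^\pm\ge-z)=(1+o(1))\,p_me^z,\tag{14}$$
and that for large $b$,
$$P(X^\pm\ge-z)\le e^{-b+z}\quad(z\in\mathbb R),\qquad P(X^{\rm out}\ge-z)\le4e^{-b-\sqrt b+2z}\quad(z\ge0).\tag{15}$$

Put $\delta=(c\sqrt m-z/\theta)/m$, so that $2m\delta^2=b-z+z^2/(4b)$. If $\delta\le0$, then $z\ge2b$ and (15) is trivial. Otherwise the first bound in (15) follows from (12).

For the second bound, note that $\delta\le\eta/2$ for large $b$. By (9), $\mathrm{kl}(u+\delta,u)\ge2\delta^2(1+\eta^2)$ when $|u-\frac12|>\eta$. Applying (11) to two intervals and two signs gives the bound $4e^{-(1+\eta^2)(b-z)}$, which suffices.

For bounded $z$, the expansion of $I$ gives $mI(\delta)=b-z+b^2/(9m)+o(1)$. So (12) proves the upper bound in (14). For the lower bound we use the exact formula of Birnbaum and Tingey (1951):
$$P(V_W^\pm\ge m\delta)=\delta\sum_{0\le j\le m(1-\delta)}\binom mj\Big(\delta+\frac jm\Big)^{j-1}\Big(1-\delta-\frac jm\Big)^{m-j}.$$
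Write $u=1-\delta-j/m$, fix $x>0$, and keep the terms with $|u-u_\delta|\le x/(\delta\sqrt m)$. For these terms $u\to\frac12$. By Stirling's formula and the expansion following (10), each contributes
$$(1+o(1))\,2\delta\sqrt{\frac2{\pi m}}\,\exp\{-mI(\delta)-8m\delta^2(u-u_\delta)^2\}.$$
Their sum is asymptotic to $e^{-mI(\delta)}\cdot2\sqrt{2/\pi}\int_{-x}^xe^{-8s^2}ds$. The factor multiplying $e^{-mI(\delta)}$ tends to 1 as $x\to\infty$, which proves (14).

**Step 2: a box of intervals.** Fix $R>0$ and put $r=\lfloor Rb\rfloor$. A *box* with core $W=(i,j]$ consists of the intervals $(i-s,j+t]$ with $s\in\mathcal A$ and $t\in\mathcal A'$. Here $\mathcal A$ and $\mathcal A'$ are subsets of $\{0,\dots,r-1\}$ that meet every run of $\lceil\sqrt b\rceil$ consecutive integers in that range.

For a standard Brownian motion $B$, let
$$H(x)=E\sup_{0\le t\le x}e^{\sqrt2B(t)-t}.$$
It is classical that $H(x)/x\to1$ as $x\to\infty$; this is Pickands' constant for Brownian motion. We claim that
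$$P(\text{some interval in the box exceeds})=(2+o(1))\,p_m\,H(Rb^2/m)^2.\tag{16}$$

By passing to subsequences, we may assume $m/b^2\to y$. Put
$$\zeta^\pm(s,t,u)=\pm\theta\{S_{(i-s,i]}(u)+S_{(j,j+t]}(u)\}-\theta c\big(\sqrt{m+s+t}-\sqrt m\big).$$
The subtracted term is $(s+t)b/m+o(1)$. Define
$$\overline G^\pm=\max_{s,t}\sup_{|u-1/2|\le\eta}\zeta^\pm,\qquad\underline G^\pm=\max_{s,t}\inf_{|u-1/2|\le\eta}\zeta^\pm,\qquad G^*=\theta\big(V^*_{(i-r,i]}+V^*_{(j,j+r]}\big).$$
These variables are independent of the data in $W$, and $\underline G^\pm\le\overline G^\pm\le G^*$. Since $\theta^2r$ is bounded, Lemma 6 shows that $Ee^{2G^*}$ is bounded for fixed $R$.

The process $r^{-1/2}S_{(0,\lfloor rx\rfloor]}(u)$ converges weakly on $[0,1]^2$ to the Kiefer process (Bickel and Wichura, 1971). That process is continuous, and its section at $u=\frac12$ is half a standard Brownian motion. So each of $\overline G^\pm$ and $\underline G^\pm$ converges in law to $G$, a sum of two independent copies of $\sup_{t\le R/y}\{\sqrt2B(t)-t\}$. Note that $Ee^G=H(R/y)^2$.

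By (15), the event $\{X^{\rm out}\ge-G^*\}$ has probability $o(p_m)$. Off this event:

- an exceedance in the box implies $X^+\ge-\overline G^+$ or $X^-\ge-\overline G^-$;
- either of $X^+>-\underline G^+$ and $X^->-\underline G^-$ implies an exceedance in the box.

Condition on the data outside $W$. By (14), (15) and uniform integrability, each of these four events has probability $(1+o(1))p_mEe^G$.

Finally, $X^+$ is nonincreasing and $X^-$ is nondecreasing in each $U_k$. Harris's inequality says that increasing and decreasing events of independent variables are negatively correlated. So the two events in the second item occur together with probability at most $e^{-2b}Ee^{2G^*}=o(p_m)$. This proves (16).

**Step 3: pairs of cells.** Tile the plane of endpoints $(i,j)$ by squares of side $q=\lceil b\rceil$, called *cells*. The *hull* of a cell is its longest interval. If the hull $W$ has length $m$, an exceedance in the cell forces $V_W^*\ge c\sqrt{m-2q}$. By Lemma 6, this has probability at most $Ce^{-b}$. Cells with disjoint hulls are independent.

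Now take two cells with overlapping hulls $(i,j]$ and $(i',j']$, of lengths $m$ and $m'$. Put $\Delta=|i-i'|+|j-j'|$. We claim that
$$P(\text{both cells contain an exceedance})\le Ce^{-b-\kappa\Delta/b}.\tag{17}$$

Let $O$ be the intersection of the hulls, and let $A_1,A_2$ be the two pieces of their symmetric difference. By subadditivity, the event in (17) implies
$$V_O^*+\tfrac12(V_{A_1}^*+V_{A_2}^*)\ge z:=\tfrac c2\big(\sqrt{m-2q}+\sqrt{m'-2q}\big).$$
The three variables on the left are independent. Put
$$\omega=|O|+\Delta/4=\{2(m+m')-\Delta\}/4\asymp b^2,\qquad\theta'=4z/\omega\asymp b^{-1/2}.$$
Apply the tail bound of Lemma 6 to $V_O^*$ with parameter $\theta'$, and its moment bound to the other two variables with parameter $\theta'/2$. The probability is at most
$$C(1+\Delta/b)\,e^{-\theta'z+\theta'^2\omega/8}=C(1+\Delta/b)\,e^{-2z^2/\omega}.$$
Here
$$\frac{2z^2}\omega=b+b\,\frac{\Delta-(\sqrt m-\sqrt{m'})^2}{4\omega}+O(1).$$
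Since $|m-m'|\le\Delta$ and $m\asymp m'$,
$$(\sqrt m-\sqrt{m'})^2=|m-m'|\,\frac{|\sqrt m-\sqrt{m'}|}{\sqrt m+\sqrt{m'}}\le(1-\kappa)\Delta.$$
Decreasing $\kappa$ absorbs the factor $1+\Delta/b$, and (17) follows.

**Step 4: a block of periods.** Suppose $\mu L/b^2\to\Lambda$, and put $T_0=\lceil b^3\rceil$. We show that
$$P_\infty(\tau_L\le T_0)=\big(18e^{-1/(9\Lambda)}+o(1)\big)\,\mu T_0e^{-b}.\tag{18}$$

Call the counts in $[1,T_0]$ *regular* if every $N_t\le\sqrt b$ and every run of $\ell\ge b$ periods has a total within $b^{-1/4}\mu\ell$ of $\mu\ell$. By Poisson tail bounds, regularity fails with probability at most $CT_0^2e^{-\kappa\sqrt b}$. Given any counts, an alarm has probability at most $2T_0^2e^{-b}$. Irregular counts therefore contribute $o(T_0e^{-b})$.

Condition on regular counts, so that $n=N_{1:T_0}\sim\mu T_0$. Consecutive period boundaries are at most $\sqrt b$ photons apart. Every interval inspected by the rule has length at most $(\Lambda+o(1))b^2$. Conversely, every interval between period boundaries with length at most $(\Lambda-o(1))b^2$ is inspected.

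For the upper bound, cover the inspected intervals of length at least $\varepsilon b^2$ by a grid of boxes of side $r$. The core lengths are spaced $r$ apart, and each occurs in $(1+o(1))n/r$ boxes. By (16), the box probabilities sum to
$$(1+o(1))\,ne^{-b}\int_\varepsilon^\Lambda2e^{-1/(9y)}\frac{H(R/y)^2}{R^2}\,dy.\tag{19}$$
By Lemma 7, shorter intervals add at most $Cne^{-b}e^{-\kappa/\varepsilon}$, where $C$ and $\kappa$ are absolute.

For the lower bound, take $R$ large and use a grid of boxes of side $r$ separated by gaps of $\lceil\sqrt R\,b\rceil$ in both coordinates. Restrict endpoints to period boundaries. Keep the boxes inside $(0,n]$ whose lengths lie between $\varepsilon b^2$ and $(\Lambda-o(1))b^2$. Their probabilities sum to (19), with $(R+\sqrt R)^2$ replacing $R^2$ in the denominator.

These boxes meet $O(n)$ cells, and each cell meets at most one box. A given cell has $O(k)$ partners with $\Delta=kq$, and cells meeting different boxes have $k\ge\sqrt R-3$. By Step 3, the sum of pairwise probabilities in Bonferroni's inequality is at most
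$$Cne^{-b}\sum_{k\ge\sqrt R-3}ke^{-\kappa k}+Cn^2e^{-2b},$$
with $C$ and $\kappa$ independent of $R$.

Divide by $ne^{-b}$, and let $b\to\infty$, then $R\to\infty$, then $\varepsilon\to0$. Both bounds tend to
$$\int_0^\Lambda2y^{-2}e^{-1/(9y)}\,dy=18e^{-1/(9\Lambda)}.$$
This proves (18).

**Step 5: the exponential limit.** Fix $x>0$, and cut $T=\lfloor xe^b/\mu\rfloor$ periods into blocks of length $T_0$. Alarms caused by windows inside different blocks are independent. A window that crosses a cut lies in the $2L$ periods around it. By (1), such windows contribute $O(L/T_0)=o(1)$ in total, and the last incomplete block also contributes $o(1)$. Hence (18) gives
$$P_\infty(\tau_L>T)\to\exp\{-18xe^{-1/(9\Lambda)}\}.$$
This is the claimed limit when $\alpha=1/(9\Lambda)>0$.

If $\alpha=0$, put $L'=\lceil\Lambda b^2/\mu\rceil$. Eventually $\tau_L\le\tau_{L'}$, and (13) gives
$$P_\infty(\tau_L\le T<\tau_{L'})\le4e^4x/\Lambda+o(1).$$
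Letting $\Lambda\to\infty$ proves the limit in this case too.

Finally, independence of disjoint stretches gives $P_\infty(\tau_L>kT)\le P_\infty(\tau_L>T)^k$. So $\lambda\tau_L$ is uniformly integrable for large $c$, and its mean converges. ∎

### Proof of Corollary 3

The run length follows from Theorem 2, and the upper bound on the delay follows from (4).

For the lower bound, take $v=0$, $\varepsilon\in(0,1)$ and $T=\lfloor(1-\varepsilon)^3c^2/(\mu d^2)\rfloor$. With probability tending to 1, $d\sqrt{N_{1:T}}\le(1-\varepsilon)c$. An alarm by time $T$ then requires some window's KS statistic, computed against $F_c$, to reach $\varepsilon c$. By (12), this has probability at most $2T^2e^{-2\varepsilon^2c^2}\to0$. So the delay is at least $(1-o(1))T$. Now let $\varepsilon\to0$. ∎

### Proof of Theorems 4(a) and 5(a)

**Lemma 9.** *Let $0<\delta\le1/4$ and $h\ge1$. Then*
$$P_\infty(\tau[g_{\delta,h}]\le T)\le C(1+\mu T\delta^2)\sqrt h\,e^{-h}.\tag{20}$$
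*If also $\delta\le d\le1/4$ and $\mu d^2\le1$, then*
$$\mu I(d)\,\mathcal D(\tau[g_{\delta,h}],d)\le(h+C)\{1+C(d-\delta)^2/\delta^2\}.\tag{21}$$

*Proof.* Condition on $n=N_{1:T}$ and put $a=\lceil\delta^{-2}\rceil$. For $k\ge0$, an interval with length in $[ka,(k+1)a)$ lies in one of at most $1+n/a$ intervals of length $M=(k+2)a$. If it crosses the boundary, that covering interval has $V^*\ge x:=(h+\psi_\delta ka)/\theta_\delta$.

Put $h'=h-2a\psi_\delta\in[h-C,h]$ and $y_k=MI(\delta)$. Then $\theta_\delta x-\psi_\delta M=h'$ and $\theta_\delta(x-\delta M)=h'-y_k$. By (8),
$$MI(x/M)\ge h'+\frac{2(x-\delta M)^2}{M}\ge h'+\kappa\frac{(h'-y_k)^2}{y_k}.$$
The $y_k$ form an arithmetic progression with step $aI(\delta)\ge2$. In the sum $\sum_k\exp\{-\kappa(h'-y_k)^2/y_k\}$, the terms with $y_k\le2h$ therefore total at most $C\sqrt h$. The other terms are at most $e^{-\kappa y_k/4}$ and total at most $C$. Lemma 6 and averaging over $n$ give (20).

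For (21), put $J=\theta_\delta d-\psi_\delta$, so that $I(\delta)\le J\le I(d)$. Lemma 8 gives
$$\mu J\,\mathcal D(\tau[g_{\delta,h}],d)\le h+\frac{\theta_\delta^2}{4J}+J+\mu J\le h+C.$$
By (8), $I(d)/J\le1+C(d-\delta)^2/\delta^2$. ∎

In both theorems $\gamma\ge1$. Take $T=\lceil2\gamma\rceil\le3\gamma$. To prove $E_\infty\tau\ge\gamma$, it suffices to show $P_\infty(\tau\le T)\le\frac12$.

**Theorem 4(a).** Take $\delta=d$. The right side of (20) is at most $C\sqrt{2+C_1}\,e^{-C_1}$, which is below $\frac12$ for a large absolute $C_1$. The delay bound is (21). ∎

**Theorem 5(a).** For each integer $r\ge3$ with $\gamma\mu4^{-r}\ge1$, put
$$\beta_r=\log(\gamma\mu4^{-r}r^2),\qquad h_r=\beta_r+\log\beta_r+C_1,\qquad K_r=\lceil\sqrt{\beta_r}\,\rceil.$$
Let $g$ be the minimum of the lines $g_{\delta,h_r}$ over these $r$ and over $\delta=2^{-r}(1+l/K_r)$, $0\le l<K_r$. If there is no such $r$, set $g=\infty$. By (20),
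$$P_\infty(\tau[g]\le T)\le C\sum_rK_r\,\gamma\mu4^{-r}\sqrt{h_r}\,e^{-h_r}\le C\sqrt{2+C_1}\,e^{-C_1}\sum_rr^{-2}.$$
This is at most $\frac12$ for a large absolute $C_1$.

Given $d$ satisfying (5), choose $r$ with $2^{-r}<d\le2^{1-r}$. This $r$ is included above provided $\beta_0\ge\log4$. One of its grid points satisfies $0\le d-\delta\le\delta/\sqrt{\beta_r}$. Since $\tau[g]\le\tau[g_{\delta,h_r}]$, inequality (21) for Lorden's criterion gives
$$\mu I(d)\,\mathcal D(\tau[g],d)\le(h_r+C)(1+C/\beta_r)\le\beta_r+\log\beta_r+C.$$
Finally, $\beta_r\le\beta+2\log r\le\tilde\beta+C$. ∎

### Proof of Theorems 4(b) and 5(b)

We restart the rule after each alarm and compare it with a Shiryaev–Roberts sum of likelihood ratios. This repeated-use formulation goes back to Shiryaev; see Pollak and Tartakovsky (2009). The main work is to show that, at the alarm, the logarithm of the sum exceeds that of its true term by a bounded amount on average.

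**Step 1: the alternatives.** Since $F_0$ is continuous, $F_0(y)$ is uniform before the change. On this scale, consider the densities
$$f_{u,\delta}=\Big(1+\frac\delta u\Big)\mathbf 1_{[0,u]}+\Big(1-\frac\delta{1-u}\Big)\mathbf 1_{(u,1]}.$$
The corresponding law has Kolmogorov distance $\delta$ and divergence $\mathrm{kl}(u+\delta,u)$ from $F_0$.

Take $\beta_0\ge64$ and $J=\lfloor\sqrt\beta\rfloor$. For Theorem 4, use only $\delta=d$. For Theorem 5, use $\delta=d\{1-l/(2J)\}$ for $0\le l<J$. For each $\delta$, use $u=u_\delta+i/\beta$ for $1\le i\le J$. Call the resulting family $\Theta$. Its size is $K=J$ or $K=J^2$, respectively.

Every member has $u\in[\frac14,\frac58]$, $\frac13\le f\le2$ and $d^2/4\le\|f-1\|_2^2\le6d^2$. By (10),
$$\mathrm{kl}(u+\delta,u)\le I(\delta)(1+C/\beta).\tag{22}$$

For two members $f=f_{u,\delta}$ and $f'=f_{u',\delta'}$, put
$$\varrho(f,f')=d^2|u-u'|+(\delta-\delta')^2\le d^2.$$
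Between $u$ and $u'$, the densities differ by at least $\delta+\delta'\ge d$. Also, $\|f-f'\|_2$ is at least their Kolmogorov distance, which is at least $|\delta-\delta'|$. Hence $\|f-f'\|_2^2\ge\varrho(f,f')/2$.

Densities bounded by 2 satisfy $1-\int\sqrt{ff'}\ge\|f-f'\|_2^2/16$. So with $\kappa_0=1/128$,
$$1-\int\sqrt f\ge2\kappa_0d^2,\qquad1-\int\sqrt{ff'}\ge\kappa_0\varrho(f,f').\tag{23}$$

**Step 2: an information inequality.** Let $\mathcal D(\tau,f)$ denote Pollak's delay. We may assume it is finite for every $f\in\Theta$.

Restart $\tau$ after each alarm. Let $A(t)$ count the alarms up to time $t$, and let $\sigma_v$ be the first alarm after $v$. The elementary renewal theorem gives $\limsup_tE_\infty A(t)/t\le1/\gamma$. Conditioning on the last restart at or before $v$ gives
$$E_{v,f}(\sigma_v-v)\le\mathcal D(\tau,f).$$

Put $a=\lceil1/(\mu d^2)\rceil\le2/(\mu d^2)$ and $\mathcal G=\{0,a,\dots,(n-1)a\}$. Below, $o(1)$ refers to $n\to\infty$ with everything else fixed. Let $\mathcal L_t^{v,f}$ be the likelihood ratio of $P_{v,f}$ to $P_\infty$ up to time $t$, and define
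$$R_t=\sum_{f'\in\Theta}\ \sum_{k\in\mathcal G,\,k<t}\mathcal L_t^{k,f'}.$$
Under a law $Q$, draw $(v,f)$ uniformly from $\mathcal G\times\Theta$ and then draw the data from $P_{v,f}$. Write $\sigma=\sigma_v$. A change of measure gives
$$E_Q\frac1{R_\sigma}=\frac1{nK}E_\infty\sum_t\frac{\sum_{v,f}\mathbf 1\{\sigma_v=t\}\mathcal L_t^{v,f}}{R_t}\le\frac{1+E_\infty A(na)}{nK}\le\frac a{\gamma K}+o(1).$$
The first inequality holds because each ratio is at most 1, and the $\sigma_v$ take at most $1+A(na)$ distinct values. By Jensen's inequality,
$$E_Q\log R_\sigma\ge\beta+\log K-\log2-o(1).$$

Set $Z=R_\sigma/\mathcal L_\sigma^{v,f}\ge1$. By Wald's identity, $E_{v,f}\log\mathcal L_\sigma^{v,f}=\mu\,\mathrm{kl}(u+\delta,u)\,E_{v,f}(\sigma-v)$. Therefore
$$\frac1K\sum_{f_{u,\delta}\in\Theta}\mu\,\mathrm{kl}(u+\delta,u)\,\mathcal D(\tau,f_{u,\delta})\ge\beta+\log K-\log2-E_Q\log Z-o(1).\tag{24}$$

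**Step 3: early alarms are rare.** Let $n_0=\lfloor\beta/(12\mu d^2)\rfloor$ and $\mathcal E=\{\sigma\ge v+n_0\}$. We have
$$E_\infty\big(\mathcal L_{v+n_0}^{v,f}\big)^2=\exp\big(\mu n_0\|f-1\|_2^2\big)\le e^{\beta/2}.$$
Each alarm lies in $(v,v+n_0)$ for at most $1+n_0/a$ points $v\in\mathcal G$. So the average over $\mathcal G$ of $P_\infty(\sigma_v<v+n_0)$ is at most
$$(a+n_0)/\gamma+o(1)\le\beta e^{-\beta}+o(1).$$
The Cauchy–Schwarz inequality now gives
$$Q(\mathcal E^c)\le\sqrt\beta\,e^{-\beta/4}+o(1).\tag{25}$$

**Step 4: bounding $E_Q\log Z$.** Fix $(v,f)$ and $(k,f')$. Under $P_{v,f}$, the process
$$M_t=\big(\mathcal L_t^{k,f'}/\mathcal L_t^{v,f}\big)^{1/2}$$
is a nonnegative supermartingale. Hence $E(M_\sigma;\sigma\ge s)\le EM_s$ for each fixed $s$. A period in which the two hypotheses prescribe densities $p$ and $p'$ multiplies $EM_t$ by $\exp\{-\mu(1-\int\sqrt{pp'})\}$.

First take $s=\max(k,v)$. In $|k-v|$ of the periods up to $s$, exactly one hypothesis has changed. By (23),
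$$E_{v,f}(M_\sigma;\,k<\sigma)\le\exp(-2\kappa_0\mu d^2|k-v|).$$

Next take $s=\max(k,v+n_0)$. There are now also at least $n_0-|k-v|$ periods in which both hypotheses have changed. Since $\varrho\le d^2$,
$$E_{v,f}(M_\sigma;\,k<\sigma,\ \mathcal E)\le\exp\{-\kappa_0\mu d^2|k-v|-\kappa_0\mu n_0\varrho(f,f')\}.$$

Because $\mu d^2a\ge1$, the sum of $e^{-\kappa_0\mu d^2|k-v|}$ over $k\in\mathcal G$ is at most $C$. Also,
$$\mu n_0\varrho(f,f')\ge\frac\beta{24}\Big\{|u-u'|+\frac{(\delta-\delta')^2}{d^2}\Big\}.$$
For each $\delta'$, the values of $u'$ are spaced $1/\beta$ apart. The values of $\delta'$ are spaced at least $d/(2\sqrt\beta)$ apart. So $\sum_{f'}e^{-\kappa_0\mu n_0\varrho(f,f')}\le C$.

The square root of a sum is at most the sum of the square roots. Summing the two bounds over $(k,f')$ therefore gives
$$E_Q\sqrt Z\le CK,\qquad E_Q(\sqrt Z;\mathcal E)\le C.$$
Use $\log x\le x$ on $\mathcal E$, and $\log x\le\log K+x/K$ on $\mathcal E^c$. With (25) and $K\le\beta$, we obtain
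$$\tfrac12E_Q\log Z\le E_Q(\sqrt Z;\mathcal E)+Q(\mathcal E^c)\log K+K^{-1}E_Q\sqrt Z\le C+o(1).$$

**Step 5: conclusion.** Insert this bound into (24), let $n\to\infty$, and apply (22). Some $f_{u,\delta}\in\Theta$ satisfies
$$\mu I(\delta)\,\mathcal D(\tau,f_{u,\delta})\ge\frac{\beta+\log K-C}{1+C/\beta}\ge\beta+\log K-C.$$
Taking $K=\lfloor\sqrt\beta\rfloor$ proves Theorem 4(b), and taking $K=\lfloor\sqrt\beta\rfloor^2$ proves Theorem 5(b). ∎
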